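\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\F{\mathbb{F}}
\def\K{\mathbb{K}}
\def\A{\mathcal{A}}
\def\C{\mathcal{C}}
\def\Y{\mathcal{Y}}
\def\bu{\mathbf{u}}
\def\OPT{\mathrm{OPT}}
\def\REC{\mathrm{REC}}
\def\Fit{\mathrm{FIT}}
\def\dist{\mathrm{dist}}
\def\enc{\mathrm{enc}}
\def\AM{\mathsf{AM}}
\def\NP{\mathsf{NP}}
\def\PSPACE{\mathsf{PSPACE}}

\title{From $\AM$ to $\PSPACE$ at the factor $\sqrt2$:\\ the complexity of optimal transport auto-encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimal transport auto-encoder looks for a decoder $G$ that minimizes the Wasserstein distance $W_p(P_X,P_G)$ between the data and the model. We determine how hard it is to approximate this minimum when the data are sampled by a given circuit, the latent space has $k$ bits, and the encoder and decoder are unrestricted. There is a sharp threshold, the same for every $p\ge1$. Allowing logarithmically many extra latent bits, approximation within a factor $\alpha$ is $\PSPACE$-complete for $1<\alpha<\sqrt2$. For $\alpha>\sqrt2$ it is $\NP$-hard but lies in $\AM$. The $\PSPACE$-hardness holds at a constant error per coordinate and survives polynomially many extra latent bits. It also applies to the penalized, adversarial and small-variance variational objectives. Two consequences concern the decoder itself: (a) a decoder of polynomial size that outputs only genuine data points attains every factor above $\sqrt2$, and (b) unless $\PSPACE=\AM$, decoders of polynomial size cannot guarantee any factor below $\sqrt2$, however they are trained.
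\end{abstract}

\section{Introduction}

Bousquet, Gelly, Tolstikhin, Simon-Gabriel and Sch\"olkopf \cite{BGT17} proposed to fit a latent variable model by minimizing the optimal transport (OT) cost $W_c(P_X,P_G)$ in its primal form. They showed that this cost is the smallest reconstruction error of an encoder whose aggregated posterior equals the prior. Fitting the model is then a joint minimization over an encoder and a decoder, which became the basis of Wasserstein auto-encoders \cite{TBGS18}. The identity holds in the nonparametric limit. It leaves open whether the optimum can be approached by any reasonable computation, or even represented by networks of reasonable size.

We study this question when the only restriction on the model is the size of the latent space, which we take to be $\{0,1\}^k$, as in auto-encoders with discrete codes \cite{OVK17}. To remove statistical difficulties, we give the algorithm a circuit that samples $P_X$. To remove the difficulty of meeting a budget exactly, we let it use somewhat more than $k$ bits.

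The lossless version of the problem is to approximate the entropy of $P_X$. This has statistical zero-knowledge proofs \cite{GSV99}, as does approximating the total variation distance between two generators \cite{SV03}. Both therefore lie in $\AM$, the randomized analogue of $\NP$. One might expect the Wasserstein version to be at a similar level. We show that this holds for factors above $\sqrt2$, and that for every smaller factor the problem is as hard as all of polynomial space. Our contributions are the following.

\begin{enumerate}
\item Approximating $\min_G W_p(P_X,P_G)$ within any factor $1<\alpha<\sqrt2$ is $\PSPACE$-complete. For every constant $\alpha>\sqrt2$ it is $\NP$-hard and belongs to $\AM$ (Theorem~\ref{thm:main}). The constant $\sqrt2$ is therefore optimal in both statements unless $\PSPACE=\AM$.
\item Every factor above $\sqrt2$ is attained by composing the data sampler with an affine map (Proposition~\ref{prop:small}). This decoder is small and does no averaging.
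\item Unless $\PSPACE=\AM$, no factor below $\sqrt2$ can be guaranteed by decoders of polynomial size, even with an ideal encoder (Section~\ref{sec:size}).
\item Relaxing the constraint on the encoder does not help. The hardness holds for penalized optimal transport with any penalty, for adversarial auto-encoders, for variational auto-encoders with small decoder variance, and for the ideal Wasserstein GAN (Section~\ref{sec:objectives}).
\end{enumerate}

\paragraph{Related work}
Patrini et al.\ \cite{Pat19} show that neural encoders come arbitrarily close to the OT cost, with no bound on their size. Stanczuk et al.\ \cite{SEKS21} give evidence that Wasserstein GANs do not approximate it in practice. Chen, Li, Li and Meka \cite{CLLM22} prove, under a cryptographic assumption, that a generator can fool all small discriminators while being far from the data. Ciotinga and Choi \cite{CC24} prove $\mathsf{coNP}$-hardness of computing $W_\infty$ between probabilistic circuits. None of these works classifies the minimization over $G$.

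Fitting a finitely supported measure in $W_2$ is the $k$-means problem; see \cite{CR12}. For an explicit list of points it is $\NP$-hard to approximate within some constant \cite{CKL22}. That hardness depends on fixing the number of centres, since with extra centres one can round a linear program \cite{LV92}. Here there are exponentially many points and centres, and the linear program itself is hard. Lossless compression of samplable sources is studied in \cite{TVZ05}. We know of no earlier completeness theorem for the lossy problem.

Our proof uses several known ideas. We start from Shen's version \cite{She92} of Shamir's theorem $\mathsf{IP}=\PSPACE$ \cite{Sha92}. A link between $\PSPACE$ and approximate packing and covering programs of exponential size appears in Ito's work on no-signalling proofs \cite{Ito10}. Our polynomial-space algorithm is a simple relative of the parallel solvers \cite{LN93,You01}. We use the classical gadget that turns exact covers into clique partitions (cf.\ \cite{KH83}), and graph powers as in K\"orner's graph entropy \cite{Kor73}. Encoding quadratic equations by the lightest words of a polynomial code is in the spirit of Austrin and Khot \cite{AK14}. For $p=2$, the loss of $\sqrt2$ from replacing a mean by a sample is well known \cite{BM19}. The main new step is a Euclidean embedding that preserves covering numbers while separating radii by the largest possible factor.

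\medskip
Section~\ref{sec:prelim} defines the problem, Section~\ref{sec:main} states the results and the steps of the reduction, and Section~\ref{sec:implications} draws consequences for generative modeling. Appendix~\ref{app:tools} lists the results we import, and Appendix~\ref{app:proofs} contains the proofs.

\section{Notations and preliminaries}\label{sec:prelim}

The norm $\|\cdot\|$ is Euclidean, $B(x,t)$ is a closed ball, and $\log$ has base $2$. We fix a rational $p\ge1$. The distance $W_p(P,P')$ is the infimum of $(\E\|X-Y\|^p)^{1/p}$ over couplings of $P$ and $P'$. For a function $f$ of the data we write $\|f\|_p=(\E_{P_X}|f(X)|^p)^{1/p}$. Hardness refers to deterministic polynomial-time many-one reductions, and complexity classes include promise problems. If $\PSPACE=\AM$, the polynomial hierarchy collapses to its second level.

\subsection{Auto-encoders with $k$ latent bits}

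The data distribution $P_X$ on $\{0,1\}^d$ is the output of a Boolean circuit $S$ on uniform input bits. The prior $P_Z$ is uniform on $\{0,1\}^k$. A \emph{decoder} is any map $G\colon\{0,1\}^k\to\R^d$, and $P_G$ is the law of $G(Z)$. An \emph{encoder} is a conditional distribution $Q(Z|X)$, with aggregated posterior $Q_Z$. By \cite[Theorem~1]{BGT17},
\begin{equation}\label{eq:opt}
\OPT_k:=\min_G W_p(P_X,P_G)=\min_G\ \min_{Q\colon Q_Z=P_Z}\Bigl(\E_{P_X}\E_{Q(Z|X)}\|X-G(Z)\|^p\Bigr)^{1/p}.
\end{equation}
The \emph{reconstruction error} of $G$ is $(\E_{P_X}\min_z\|X-G(z)\|^p)^{1/p}$. Its minimum over $G$ is denoted by $\REC_k$. This is \eqref{eq:opt} without the constraint on $Q$, so $\REC_k\le\OPT_k$. Both quantities are nonincreasing in $k$. Projecting onto $[0,1]^d$ does not increase distances to the data, so we always take decoders with values in this cube.

\subsection{The fitting problem}

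Let $\alpha>1$. An instance of $\Fit_{p,\alpha}$ consists of a circuit $S$, a rational $r\ge1$, and integers $k,k'$ in unary with
\[
k'\ge k+C\log(2d).
\]
Here $C$ is any sufficiently large constant depending on $p$ and $\alpha$. The task is to distinguish
\[
\text{\textsc{yes}:}\quad\OPT_k\le r\qquad\text{from}\qquad\text{\textsc{no}:}\quad\OPT_{k'}>\alpha r.
\]
Any procedure that returns a number between $\OPT_{k'}$ and $\alpha\OPT_k$ solves this problem. The condition $r\ge1$ rules out instances that are hard only because they require exponentially fine precision.

\section{Minimizing the primal over the decoder}\label{sec:main}

\subsection{A threshold at $\sqrt2$}

Take a large regular simplex of radius $1$. Its centre is at distance $1$ from the vertices, while the vertices are at distance about $\sqrt2$ from one another. So representing a cluster by one of its own points can lose a factor $\sqrt2$. In return, one need not know what the clusters are, because a random sample hits every cluster of substantial mass. To do better, the decoder must decide which points to average. When the candidate clusters overlap, these decisions depend on each other, and we show that they can encode an arbitrary polynomial-space computation.

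\paragraph{Formal statement}
\begin{theorem}\label{thm:main}
Fix a rational $p\ge1$ and a constant $\alpha>1$.
\begin{enumerate}
\item[(i)] If $\alpha<\sqrt2$, then $\Fit_{p,\alpha}$ is $\PSPACE$-complete. Moreover, there is $\beta>0$ such that it is $\PSPACE$-hard on instances with
\[
r\ge\beta\sqrt d,\qquad k'\ge k+(k+d)^\beta,
\]
even when the \textsc{no} condition is strengthened to $\REC_{k'}>\alpha r$.
\item[(ii)] If $\alpha>\sqrt2$, then $\Fit_{p,\alpha}$ is $\NP$-hard and belongs to $\AM$.
\end{enumerate}
\end{theorem}

In (i), the error is a constant fraction of the diameter of the data space. The \textsc{no} instances cannot be fitted even with $2^{(k+d)^\beta}$ times as many latent codes.

\subsection{Above the threshold: reusing the sampler}

\begin{proposition}\label{prop:small}
For every $\epsilon>0$ there is $C_0=C_0(p,\epsilon)$ with the following property. For every $S$ and $k$, there is an $\F_2$-affine map $A$ on $k+\lceil C_0\log(2d)\rceil$ bits such that the decoder $G=S\circ A$ satisfies
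\[
W_p(P_X,P_G)\le(\sqrt2+\epsilon)\REC_k+\epsilon.
\]
\end{proposition}

This gives the $\AM$ protocol. The prover sends $G$, the verifier draws test points, and the prover encodes them.

\subsection{Below the threshold: from interactive proofs to codebooks}

The reduction has three steps. The first turns a quantified Boolean formula into a clique partition problem. A family of subsets of $V$, called \emph{blocks}, defines a graph in which two vertices are \emph{adjacent} if they are equal or share a block.

\begin{lemma}\label{lem:graph}
To a quantified Boolean formula of length $n\ge2$ one can associate a set $V=\{1,\dots,N\}$ and a family of blocks of size $\Delta$, with the following properties. The numbers $N$ and $\Delta$ can be computed, and blocks recognized, in polynomial time. Every clique is contained in a block, and every vertex has at most $\Lambda$ neighbours. Here $\Delta\le\Lambda=n^c$ for an absolute constant $c$. With $\gamma=n^{-c}$:
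\begin{enumerate}
\item[(a)] if the formula is true, $V$ can be partitioned into blocks;
\item[(b)] if it is false, there is $\psi\colon V\to[1/2,3/2]$ such that
\[
\sum_{u\in K}\psi(u)\le\Delta\quad\text{for every clique }K,\qquad\frac1N\sum_{u\in V}\ln\psi(u)\ge\gamma.
\]
\end{enumerate}
\end{lemma}

The second step amplifies the gap. Call two tuples in $V^m$ adjacent if they are adjacent in every coordinate. Put $\psi(\bu)=\prod_j\psi(u_j)$ and $\psi(\A)=\sum_{\bu\in\A}\psi(\bu)$. A clique of $V^m$ has weight at most $\Delta^m$. A Euclidean ball will not correspond to a clique, so we need almost the same bound for more general sets.

\begin{lemma}\label{lem:product}
In case (b), let $m=h^2$ for an integer $h\ge2$. Suppose that every set of pairwise non-adjacent tuples in $\A\subseteq V^m$ has at most $t$ elements, where $t\ge1$. Then
\[
\psi(\A)\le2\,(2t)^{\Delta h}(2m\Lambda)^h\,\Delta^m.
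\]
\end{lemma}

The third step makes adjacency geometric. A failure of adjacency in a single one of the $m$ coordinates must nearly double the squared distance. We achieve this on a larger set $\Omega$ that projects onto $V^m$. For a prime $q$ and a dimension $d$, put
\begin{equation}\label{eq:akappa}
a=\frac{(q+1)^2}{4q^3}\,d,\qquad\kappa=\frac{(2q-3)(q-1)}{(q+1)^2},
\end{equation}
and note that $\kappa\to2$ as $q\to\infty$.

\begin{lemma}\label{lem:embed}
Fix a prime $q\ge5$. For each formula and each $m$ there are a dimension $d$ with $m\le d\le\mathrm{poly}(n,m)$, a finite set $\Omega$, and maps $\bu\colon\Omega\to V^m$ and $X\colon\Omega\to\{0,1\}^d$ such that:
\begin{enumerate}
\item[(a)] All fibres of $\bu$ have the same positive size. In time $\mathrm{poly}(n,m)$ one can compute $|\Omega|$ and a circuit that samples $X(\Phi)$, for uniform $\Phi\in\Omega$, up to total variation $2^{-n}$.
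\item[(b)] The preimage under $\bu$ of any product of $m$ blocks splits into clusters of size $\Delta^m$. Within a cluster, $\|X(\Phi)-X(\Phi')\|^2\le2a$.
\item[(c)] If $\Phi\ne\Phi'$ and $\|X(\Phi)-X(\Phi')\|^2<2\kappa a$, then $\bu(\Phi)$ and $\bu(\Phi')$ are distinct and adjacent.
\end{enumerate}
\end{lemma}

The word ``distinct'' in (c) is essential. The fibres are very large, and a decoder could otherwise save bits by merging points of a fibre, whatever the truth value of the formula.

\section{Implications: training objectives, decoder size, and blurriness}\label{sec:implications}

\subsection{Relation to POT, AAE, VAE, and WGAN}\label{sec:objectives}

Theorem~\ref{thm:main}(i) bounds the constrained optimum from above on \textsc{yes} instances and the unconstrained optimum from below on \textsc{no} instances. It therefore applies to every objective that lies between the two. Below, all networks are unrestricted and the latent space is $\{0,1\}^k$.

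\paragraph{Relation to POT and AAE}
Penalized optimal transport (POT) \cite{BGT17} replaces the constraint in \eqref{eq:opt} by a term $\lambda F(Q)\ge0$ that vanishes when $Q_Z=P_Z$. Its minimum lies in $[\REC_k^p,\OPT_k^p]$. For every $F$ and $\lambda$, approximating its $p$-th root within $\alpha<\sqrt2$ is thus $\PSPACE$-hard. After a known affine normalization, adversarial auto-encoders (AAE) \cite{MSJ16} with Gaussian decoders are the case $p=2$.

\paragraph{Relation to VAE}
Consider a variational auto-encoder (VAE) \cite{KW14} with decoder $\mathcal N(G(z),\sigma^2I)$. Dropping the Gaussian normalizing constant and multiplying by $2\sigma^2$, its objective is
\[
\E\|X-G(Z)\|^2+2\sigma^2\,\E_{P_X}D_{\mathrm{KL}}\bigl(Q(Z|X),P_Z\bigr).
\]
The divergence is at most $k\ln2$. For $\sigma^2\le1/k$ the minimum lies in $[\REC_k^2,\REC_k^2+2]$, with $p=2$. Since $r\to\infty$ on the hard instances, approximating this minimum within any factor below $2$ is $\PSPACE$-hard.

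\paragraph{Relation to WGAN}
When the critic ranges over all $1$-Lipschitz functions, the min-max value of the Wasserstein GAN (WGAN) \cite{ACB17} is $\OPT_k$ with $p=1$. Both parts of Theorem~\ref{thm:main} apply to it.

\subsection{The size of a good decoder}\label{sec:size}

Hardness of training alone would leave open the possibility that a small, nearly optimal network exists but is difficult to find. Hardness for $\PSPACE$ rules this out too. By the size of a decoder we mean that of a Boolean circuit computing its coordinates in binary. This covers neural networks with polynomially many bits of precision.

\begin{corollary}\label{cor:size}
Let $1<\alpha<\sqrt2$. There is $\beta'>0$ such that the following statement implies $\PSPACE=\AM$: for every $S$ and $k$ there is a decoder of size $\mathrm{poly}(|S|,k)$, on at most $k+(k+d)^{\beta'}$ latent bits, with reconstruction error at most $\alpha\OPT_k+1$.
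\end{corollary}

\paragraph{Blurriness}
In \cite{BGT17}, blurry samples are traced to decoders that average several data points. Proposition~\ref{prop:small} shows that, up to logarithmically many latent bits, averaging gains at most a factor $\sqrt2$ in any $W_p$. By Corollary~\ref{cor:size}, small decoders cannot be guaranteed any fixed part of this gain unless $\PSPACE=\AM$. In the worst case, a decoder that never blurs thus has the best guarantee available at polynomial size.

\section{Conclusion}

With a discrete latent space, the optimization problem of \cite{BGT17} changes its complexity at the approximation factor $\sqrt2$. Above it there is a short decoder and a short proof of its quality. Below it the problem is complete for polynomial space. We have not classified the single value $\alpha=\sqrt2$. Our hardness results concern worst-case samplable data, and they use the minimization over $G$ in an essential way. They do not settle the complexity of approximating $W_p$ between two given generators.

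\newpage
\appendix
\section{Further details on the tools used}\label{app:tools}

\paragraph{Imported results}
Let $q\ge5$ be a fixed prime. The \emph{density} of a function on a finite multiset is the fraction of points where it is nonzero.

\begin{enumerate}
\item[(F1)] A polynomial of total degree at most $q-1$ on $\F_q^\nu$, $\nu\ge2$, with density less than $2(q-1)/q^2$, is a scalar multiple of the indicator of an affine hyperplane. This combines the description of the minimum-weight Reed--Muller words \cite{DGM70} with the value of the second weight \cite{Gei08}.
\item[(F2)] In time $\mathrm{poly}(\nu)$ one can construct a multiset in $\F_q^\nu$ on which every polynomial of degree at most $q-1$ has the same density as on $\F_q^\nu$, up to an additive $1/q^2$ \cite{Vio09}.
\item[(F3)] For each $l$ there is a polynomial-time map $\{0,1\}^l\to\{0,1\}^D$, with $D=\mathrm{poly}(l)$, under which the Hamming distance between distinct strings lies in $[(1-1/q)D/2,(1+1/q)D/2]$ \cite{NN93}.
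\item[(F4)] For every constant $g$, given a binary linear code and an integer $w\ge1$, it is $\NP$-hard to distinguish minimum distance at most $w$ from minimum distance greater than $gw$ \cite{CW12,AK14}.
\end{enumerate}

We also use that public-coin protocols with a constant number of rounds define $\AM$ \cite{BM88}, and that extensions of $\F_q$ can be constructed in time polynomial in their degree \cite{Sho90}. Finally, by Jung's theorem, a Euclidean set of diameter $\sqrt{2a}$ lies in a ball of radius $\sqrt a$.

\paragraph{Two standard lemmas}
The first says that matching the prior costs few bits. The second is Rankin's bound.

\begin{lemma}\label{lem:round}
For all integers $k,j\ge0$, we have $\OPT_{k+j}\le\REC_k+2^{-j/p}\sqrt d$.
\end{lemma}
\begin{proof}
Map $X$ to the nearest output of a decoder attaining $\REC_k$. Round the at most $2^k$ resulting masses down to multiples of $2^{-k-j}$, and put the remainder on one of the outputs. This moves mass at most $2^{-j}$ by a distance at most $\sqrt d$. The result is $P_G$ for a decoder on $k+j$ bits.
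\end{proof}

\begin{lemma}\label{lem:rankin}
If $t$ points in a ball of radius $R>0$ have pairwise squared distances at least $2(1+\epsilon)R^2$, then $t\le1+1/\epsilon$.
\end{lemma}
\begin{proof}
With the centre as origin,
\[
t(t-1)(1+\epsilon)R^2\le\sum_{i<j}\|x_i-x_j\|^2=t\sum_i\|x_i\|^2-\Bigl\|\sum_ix_i\Bigr\|^2\le t^2R^2.\qedhere
\]
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:graph}}

\paragraph{Arithmetization}
We may assume that the formula is in prenex conjunctive normal form and that each variable occurs at most five times. To arrange this, replace the occurrences of a variable by fresh variables, quantified existentially and innermost, and join them to the original by a chain of equivalences. Let $v$ be the number of variables and $T=v(v+1)$. Let $\K$ be a field of prime order $s\in[10T,20T]$.

Following \cite{She92}, we define polynomials $f_T,\dots,f_0$ on $\K^v$. The polynomial $f_T$ is the usual product over clauses. It agrees with the quantifier-free part on Boolean points and can be evaluated in polynomial time. For $i<T$ there is a coordinate $j(i)$ such that
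\[
f_i(\xi)=O_i(\xi,g),
\]
where $g(t)$ is $f_{i+1}$ evaluated at $\xi$ with coordinate $j(i)$ replaced by $t$. The expression $O_i(\xi,g)$ is one of
\[
g(0)g(1),\qquad1-(1-g(0))(1-g(1)),\qquad(1-\xi_{j(i)})g(0)+\xi_{j(i)}g(1),
\]
for universal quantification, existential quantification and linearization. We apply the quantifiers from the inside out and linearize all $v$ variables before each of them. Every $f_i$ then has degree at most $5$ in each variable, and $f_0$ is the constant equal to the truth value of the formula. Set $j(T)=1$.

\paragraph{An exact cover problem}
The universe $U$ consists of all triples $(i,\xi,b)$ and all pairs $(i,\ell)$, where $0\le i\le T$, $\xi\in\K^v$, $b\in\K$, and $\ell$ is a line in coordinate direction $j(i)$. Call a triple \emph{correct} if $b=f_i(\xi)$. For $i<T$, each such line $\ell$, and each $g\in\K[t]$ of degree at most $5$, define
\[
e(i,\ell,g)=\{(i,\ell)\}\cup\{(i,\xi,b):\xi\in\ell,\ b\ne O_i(\xi,g)\}\cup\{(i+1,\xi,g(\xi_{j(i)})):\xi\in\ell\}.
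\]
For the last level define
\[
e(T,\ell)=\{(T,\ell)\}\cup\{(T,\xi,b):\xi\in\ell,\ b\ne f_T(\xi)\}\cup\{(0,\xi,1):\xi\in\ell\}.
\]
All these sets have size $\Delta=s^2+1$.

Suppose the formula is true. Choose every $e(T,\ell)$, and every $e(i,\ell,g)$ in which $g$ is the restriction of $f_{i+1}$ to $\ell$. The chosen sets of level $i$ partition the pairs of level $i$, the incorrect triples of level $i$, and the correct triples of level $i+1$ modulo $T+1$. Together they partition $U$.

Suppose the formula is false. Put $\theta_i=(1-5/s)^{T-i}\in[1/2,1]$. Define a weight $\omega$ equal to $\theta_i$ on correct triples of level $i$, to $-s\theta_{i+1}$ on pairs $(i,\ell)$ with $i<T$, and to zero elsewhere. Every set has nonpositive total weight:
\begin{itemize}
\item If $g$ is the restriction of $f_{i+1}$, then $e(i,\ell,g)$ has weight $-s\theta_{i+1}+0+s\theta_{i+1}=0$.
\item Otherwise $g$ agrees with that restriction in at most five points, so the weight is at most $-s\theta_{i+1}+s\theta_i+5\theta_{i+1}=0$.
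\item The set $e(T,\ell)$ has weight zero, because $f_0=0$.
\end{itemize}
On the other hand,
\begin{equation}\label{eq:total}
\sum_{u\in U}\omega(u)=s^v\sum_{i=0}^T\theta_i-s^{v-1}\sum_{i=0}^{T-1}s\theta_{i+1}=s^v\theta_0.
\end{equation}

\paragraph{The graph}
Let $V$ consist of $U$ together with, for each set $e$ and each $u\in e$, a \emph{port} $[e,u]$ and a set $I(e,u)$ of $\Delta-1$ further vertices. The blocks are
\[
\{[e,u]:u\in e\},\qquad I(e,u)\cup\{[e,u]\},\qquad I(e,u)\cup\{u\}.
\]
Every element of $U$ lies in some set $e$, as one sees by taking $g$ constant. Hence every vertex lies in a block.

A clique meeting $I(e,u)$ is contained in $I(e,u)\cup\{u,[e,u]\}$, and it cannot contain both $u$ and $[e,u]$. Any other nonempty clique is a single element of $U$ or consists of ports of one set. So every clique lies in a block.

Each element of $U$ lies in at most $2s^6$ sets, so the degrees are polynomial in $n$. Also $s^v\le N=|V|\le s^v\,\mathrm{poly}(n)$. The explicit descriptions above allow us to number the vertices and recognize the blocks in polynomial time.

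An exact cover of $U$ gives a partition of $V$ into blocks. For a chosen $e$, take its block of ports and all blocks $I(e,u)\cup\{u\}$. For any other $e$, take all blocks $I(e,u)\cup\{[e,u]\}$. This proves (a).

For (b), extend $\omega$ to $V$ by giving weight $\omega(u)$ to $[e,u]$ and $-\omega(u)/(\Delta-1)$ to each vertex of $I(e,u)$. Every block has nonpositive weight, $|\omega|\le s$, and the total is still \eqref{eq:total}. The mean $\mu$ of $\omega$ over $V$ thus satisfies $1/\mathrm{poly}(n)\le\mu\le1$. Put $\psi=1+\mu\omega/(2s^2)\in[1/2,3/2]$. Its sum over a block, and hence over a clique, is at most $\Delta$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the mean of $\ln\psi$ is at least $\mu^2/(4s^2)$. A large enough absolute constant $c$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:product}}

Assume $\A$ is nonempty. We construct sets $\A=\A_0\supseteq\A_1\supseteq\cdots$ and tuples $\bu^i\in\A_{i-1}$ such that all of $\A_i$ is adjacent to $\bu^i$. The tuples $\bu^1,\dots,\bu^i$ are then pairwise adjacent, so $K_j^i=\{u_j^1,\dots,u_j^i\}$ is a clique of $V$ for every $j$.

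At stage $i$, call $\bu\in\A_i$ \emph{old} if $u_j\in K_j^i$ for all but at most $h$ indices $j$, and \emph{new} otherwise. At stage $0$ every tuple is new. If the old tuples carry at least half of $\psi(\A_i)$, stop.

Otherwise take a maximal pairwise non-adjacent set of new tuples. It has at most $t$ members, and every new tuple is adjacent to one of them. So one member, which we call $\bu^{i+1}$, is adjacent to a subset $\A_{i+1}\subseteq\A_i$ with
\[
\psi(\A_{i+1})\ge\psi(\A_i)/(2t).
\]

Each step increases $\sum_j|K_j^i|$ by more than $h$, and this sum is at most $\Delta m$. The process therefore stops at a stage $i$ with $1\le i\le\Delta h$.

To bound the weight of the old tuples at that stage, choose a set of $h$ indices containing the exceptional ones, in at most $m^h$ ways. At a chosen index, $u_j$ is a neighbour of $u^1_j$, and these neighbours have total weight at most $2\Lambda$. At any other index, $u_j$ lies in the clique $K_j^i$, of weight at most $\Delta$. So the old tuples weigh at most $(2m\Lambda)^h\Delta^m$, and $\psi(\A)$ is at most $2(2t)^{\Delta h}$ times this. \qed

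\subsection{Proof of Lemma \ref{lem:embed}}

\paragraph{Blocks as solutions of quadratic equations}
Identify the vertices $u$ with distinct elements $\tau_u$ of an extension of $\F_q$ of degree $\lceil\log N\rceil$. Put
\[
\enc(u)=(1,\tau_u,\dots,\tau_u^{\Delta+1}),
\]
regarded as a vector over $\F_q$. By the Vandermonde determinant, the encodings of any $\Delta+2$ distinct vertices are linearly independent.

We construct a system $\mathcal E$ of polynomials of degree at most $2$ in variables $w\in\F_q^\nu$, with $\nu=\mathrm{poly}(n,m)$. It has designated groups of variables $w_{ji}$, for $j\le m$ and $i\le\Delta$, with the following property:
\begin{quote}
As $w$ ranges over the common zeros of $\mathcal E$, the array $(w_{ji})$ ranges exactly over the arrays $(\enc(u_{ji}))$ in which $\{u_{j1},\dots,u_{j\Delta}\}$ is a block for every $j$.
\end{quote}
To do this, take a Boolean circuit that reads the $u_{ji}$, checks that they form blocks, and computes their encodings. Introduce a variable for each wire, an equation $w_l^2=w_l$ for each wire, and a quadratic equation for each gate. Add linear equations that force acceptance and assemble the entries of $w_{ji}$ from their bits.

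\paragraph{Linearization}
Let $\mathcal P$ be the space of homogeneous polynomials of degree $q-1$ over $\F_q$ in $\zeta=(\zeta_0,\dots,\zeta_\nu)$. Its dimension is polynomial in $\nu$, because $q$ is fixed. Put $L_w(\zeta)=\zeta_0+\sum_{l\ge1}w_l\zeta_l$.

The coefficients of $L_w^{q-1}$ are the monomials in $w$ of degree at most $q-1$, multiplied by multinomial coefficients. These are nonzero since $q$ is prime. So for each polynomial $R$ of degree at most $2$ we can compute a linear functional $\langle R,\cdot\rangle$ on $\mathcal P$ such that
\[
\langle R,L_w^{q-1}\rangle=R(w)\qquad\text{for all }w.
\]
We apply this notation coordinatewise to vectors of polynomials, such as $w_{ji}$. Define a linear space and a linear map on it by
\[
\mathcal U=\bigl\{\Phi\in\mathcal P^{m\times\Delta}:\langle R,\Phi_{ji}\rangle=0\text{ for all }R\in\mathcal E\text{ and all }j,i\bigr\},
\qquad\pi(\Phi)_j=\sum_{i=1}^\Delta\langle w_{ji},\Phi_{ji}\rangle.
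\]
Call $\Phi$ \emph{pure} if $\Phi_{ji}=c_{ji}L_w^{q-1}$ for a single $w$ and an array $c\in\F_q^{m\times\Delta}$. If $c\ne0$, such a $\Phi$ belongs to $\mathcal U$ exactly when $w$ is a zero of $\mathcal E$. In that case
\begin{equation}\label{eq:pure}
\pi(cL_w^{q-1})_j=\sum_ic_{ji}\,\enc(u_{ji}),
\end{equation}
where the $u_{ji}$ are the vertices encoded by $w$.

Let $\Omega$ be the set of $\Phi\in\mathcal U$ such that $\pi(\Phi)=(\enc(u_j))_{j\le m}$ for some tuple in $V^m$, and let $\bu(\Phi)$ be this tuple. Every vertex lies in a block, so \eqref{eq:pure} shows that all fibres are nonempty. They are cosets of $\ker\pi$, and $|\Omega|=N^m|\ker\pi|$.

To sample from $\Omega$, draw a uniform tuple and then a uniform solution of the resulting linear system. With fair bits this takes polynomial time, up to total variation $2^{-n}$. The map $X$ defined next is computable in polynomial time, so (a) holds.

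\paragraph{The embedding}
Let $e_0=(1,0,\dots,0)$, and associate to $\Phi$ the function
\[
F_\Phi(\zeta)=\Phi(e_0)-\Phi(\zeta)\in\F_q^{m\times\Delta},
\]
which depends linearly on $\Phi$. Let $\mathcal D$ be the multiset in $\F_q^{\nu+1}$ given by (F2). We obtain $X(\Phi)$ by writing each value $F_\Phi(\zeta)$, $\zeta\in\mathcal D$, as a bit string, encoding it by (F3), and concatenating. Thus $d=|\mathcal D|D\ge m$. If $\delta(\Phi)$ denotes the density of $F_\Phi$ on $\mathcal D$, then
\begin{equation}\label{eq:dist}
\Bigl(1-\frac1q\Bigr)\frac d2\,\delta(\Phi-\Phi')\le\|X(\Phi)-X(\Phi')\|^2\le\Bigl(1+\frac1q\Bigr)\frac d2\,\delta(\Phi-\Phi').
\end{equation}
We claim that
\begin{equation}\label{eq:gap}
\delta(\Phi)\le\frac{q+1}{q^2}\ \text{ if $\Phi$ is pure},\qquad\delta(\Phi)\ge\frac{2q-3}{q^2}\ \text{ otherwise}.
\end{equation}

If $\Phi=cL_w^{q-1}$, then $F_\Phi=c(1-L_w^{q-1})$ is supported on a hyperplane, and (F2) gives the first bound.

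For the second, suppose $\delta(\Phi)<(2q-3)/q^2$. By (F2), every linear combination of the components of $F_\Phi$ has density less than $2(q-1)/q^2$ on the whole space. By (F1), each nonzero component is a multiple of the indicator of an affine hyperplane. The function $F_\Phi$ is invariant under multiplication of $\zeta$ by nonzero scalars, so this hyperplane contains $0$. It does not contain $e_0$, because $F_\Phi(e_0)=0$. Hence it is $\{L_w=0\}$ for some $w$.

Two nonzero components cannot have different hyperplanes. Their sum would be nonzero on the symmetric difference, which has density $2(q-1)/q^2$. So $F_\Phi=c(1-L_w^{q-1})$ for a single $w$. Evaluating at $0$ gives $\Phi(e_0)=c$, whence $\Phi=cL_w^{q-1}$ as functions. The degrees are less than $q$, so the polynomials are equal too. This proves \eqref{eq:gap}.

By \eqref{eq:akappa}, \eqref{eq:dist} and \eqref{eq:gap}, the squared distance between $X(\Phi)$ and $X(\Phi')$ is at most $2a$ if $\Phi-\Phi'$ is pure, and at least $2\kappa a$ otherwise.

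\paragraph{Proof of (b)}
Let $\mathcal B$ be a product of $m$ blocks, and let $w$ be a zero of $\mathcal E$ encoding them. For $\bu\in\mathcal B$, let $c^\bu_{ji}=1$ if $u_j=u_{ji}$, and $c^\bu_{ji}=0$ otherwise. By \eqref{eq:pure}, $c^\bu L_w^{q-1}$ lies in the fibre of $\bu$. The sets
\[
\{\Psi+c^\bu L_w^{q-1}:\bu\in\mathcal B\},\qquad\Psi\in\ker\pi,
\]
therefore partition the preimage of $\mathcal B$. Each has $\Delta^m$ elements, and all differences within it are pure.

\paragraph{Proof of (c)}
The hypothesis gives $\Phi-\Phi'=cL_w^{q-1}$ with $c\ne0$. This difference lies in $\mathcal U$, so $w$ is a zero of $\mathcal E$. Writing $\bu,\bu'$ for the two tuples, \eqref{eq:pure} gives
\[
\enc(u_j)-\enc(u'_j)=\sum_ic_{ji}\,\enc(u_{ji})\qquad\text{for every }j.
\]
This relation involves at most $\Delta+2$ vertices. By linear independence, either $u_j=u'_j$ and row $j$ of $c$ is zero, or $u_j\ne u'_j$ and both belong to the block $\{u_{j1},\dots,u_{j\Delta}\}$. So the tuples are adjacent, and they are distinct because $c\ne0$. \qed

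\subsection{Proof of Theorem \ref{thm:main}(i)}

\paragraph{Hardness}
Since $\alpha<\sqrt2$, we can fix $\epsilon>0$ and a prime $q\ge5$ such that
\begin{equation}\label{eq:choice}
\frac{\kappa}{1+\epsilon}>\alpha^2(1+\epsilon)^4.
\end{equation}
Put $t=1+1/\epsilon$. Take a quantified Boolean formula of length $n$, padded so that $n$ exceeds a suitable constant, and apply Lemma~\ref{lem:graph}. Let $m=h^2$, where $h$ is a fixed power of $n$ large enough that
\begin{equation}\label{eq:m}
2(2t)^{\Delta h}(2m\Lambda)^h\le e^{\gamma m/4},\qquad\gamma^2m\ge8n.
\end{equation}
Apply Lemma~\ref{lem:embed}, and let $S$ be the resulting circuit.

Let $M=|\Omega|/\Delta^m$. Since $a/d$ is constant, there is a constant integer $j_0$ with $2^{-j_0/p}\sqrt d\le\epsilon\sqrt a/2$. Set
\[
k=\lceil\log M\rceil+j_0,\qquad k'=k+n,
\]
and choose a rational $r$ between $(1+\epsilon)\sqrt a$ and $(1+\epsilon)^2\sqrt a$. The reduction runs in polynomial time. Both $k$ and $d$ are polynomial in $n$, and $d\ge m$. So this is a valid instance, and it satisfies the two conditions in (i) for a constant $\beta>0$.

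We analyse the exact law of $X(\Phi)$. The sampling error changes $\OPT_k$ and $\REC_{k'}$ by at most $2^{-n/p}\sqrt d=o(\sqrt a)$, which the margins below absorb.

Suppose the formula is true. Then $V^m$ is partitioned into products of blocks. By Lemma~\ref{lem:embed}(b), the data split into $M$ clusters of diameter at most $\sqrt{2a}$. Jung's theorem and Lemma~\ref{lem:round} give
\[
\OPT_k\le(1+\epsilon/2)\sqrt a<r.
\]

Suppose the formula is false. Call $\bu\in V^m$ \emph{typical} if $\psi(\bu)\ge e^{\gamma m/2}$, and call $\Phi$ typical if $\bu(\Phi)$ is. The tuple of a uniform $\Phi$ is uniform, and $|\ln\psi|\le1$ on $V$. By Hoeffding's inequality, $\Phi$ is atypical with probability at most $e^{-\gamma^2m/8}\le e^{-n}$.

Put $R=\sqrt{\kappa a/(1+\epsilon)}$. Fix any $y\in\R^d$, and let $\Omega_y=\{\Phi:\|X(\Phi)-y\|\le R\}$. By Lemma~\ref{lem:rankin}, at most $t$ elements of $\Omega_y$ can have pairwise squared distances at least $2\kappa a$. Lemma~\ref{lem:embed}(c) now has two consequences:
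\begin{itemize}
\item each fibre contains at most $t$ elements of $\Omega_y$;
\item the projection $\A=\bu(\Omega_y)$ contains at most $t$ pairwise non-adjacent tuples.
\end{itemize}
By Lemma~\ref{lem:product} and \eqref{eq:m}, $\psi(\A)\le e^{\gamma m/4}\Delta^m$. So $\A$ contains at most $e^{-\gamma m/4}\Delta^m\le e^{-2n}\Delta^m$ typical tuples, and the typical elements of $\Omega_y$ have probability at most $te^{-2n}/M$.

Summing over the outputs of any decoder $G$ on $k'$ bits,
\[
\Pr\Bigl[\min_z\|X-G(z)\|\le R\Bigr]\le e^{-n}+2^{k'}\frac{te^{-2n}}M\le e^{-n}+t\,2^{j_0+1+n}e^{-2n}=o(1).
\]
Hence $\REC_{k'}\ge(1-o(1))R$, which exceeds $\alpha r$ by \eqref{eq:choice}.

\paragraph{Membership in $\PSPACE$}
This part holds for every $\alpha>1$. Fix a rational $\epsilon\in(0,1)$ with $1+6\epsilon<\alpha$. Let $\eta$ be the largest power of $2$ not exceeding $(\epsilon/\sqrt d)^p$. Put
\[
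J=\lceil d/\epsilon\rceil,\qquad\theta=\eta2^{-k},\qquad\Y=\{0,1/J,\dots,1\}^d.
\]
Every point of the cube is within $\epsilon$ of $\Y$. Consider the pairs $(x,t)$ with $x\in\{0,1\}^d$ and $t\in\{\epsilon,2\epsilon,\dots,J\epsilon\}$. Give each pair the mass $P_X(x)$, so that the total mass is $J$.

We maintain a measure $\rho$ on $\Y$, initially the uniform probability measure. A pair $(x,t)$ is \emph{open} if $\rho(B(x,t))<1$. A point $y\in\Y$ is \emph{active} if the open pairs with $\|x-y\|\le t$ have mass at least $\theta$. In each round we double $\rho(y)$ at all active points simultaneously.

The sets of open pairs and of active points can only shrink, and an active point has $\rho(y)<1$. So no point is active after $\lceil\log|\Y|\rceil$ rounds. For a fixed pair, the total increase of $\rho(B(x,t))$ over the rounds at whose start it is open is less than $2$. Sum this over the pairs, with their masses. Each unit added to $\rho$ is counted with weight at least $\theta$, so at the end
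\[
\rho(\Y)\le1+2J/\theta.
\]

Let $R(x)$ be the least radius $t$ for which $(x,t)$ is not open at the end. It exists and is at most $\sqrt d+\epsilon\le2\sqrt d$. We compare $\|R\|_p$ with the optimum in both directions.

First take a decoder attaining $\REC_k$, and move its outputs to a set $\C\subseteq\Y$, each by at most $\epsilon$. Let $t(x)$ be the least of our radii with $t(x)\ge\dist(x,\C)$. If $R(x)>t(x)$, then $(x,t(x))$ is open and is counted by some $y\in\C$. No point is active, so this event has probability at most $2^k\theta=\eta$. Therefore
\[
\|R\|_p\le\|t\|_p+2\sqrt d\,\eta^{1/p}\le\REC_k+4\epsilon.
\]

Conversely, let $k_1=\lceil\log(\rho(\Y)/\eta)\rceil\le k+O(\log2d)$, and draw $2^{k_1}$ independent points from $\rho/\rho(\Y)$. They all miss $B(x,R(x))$ with probability at most $e^{-1/\eta}\le\eta$. So $\REC_{k_1}\le\|R\|_p+\epsilon$. For $C$ large enough, Lemma~\ref{lem:round} gives
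\[
\OPT_{k'}\le\|R\|_p+2\epsilon.
\]
Since $r\ge1$, we have $\|R\|_p\le(1+4\epsilon)r$ on \textsc{yes} instances and $\|R\|_p>(\alpha-2\epsilon)r$ on \textsc{no} instances.

The value of $\rho(y)$ after a round is computed from values of the previous round by loops over the inputs of $S$, the radii and $\Y$. All counters and sums have polynomially many bits, and there are polynomially many rounds. Recomputing values recursively, we obtain $\|R\|_p$ to the required accuracy in polynomial space. \qed

\subsection{Proof of Proposition \ref{prop:small}}

Write $P=P_X$ and work on its support. Let $0<\epsilon<1$ and $\eta=(\epsilon/\sqrt d)^p/2$. Take a set $\C$ of at most $2^k$ centres attaining $\REC_k$. Let $t(x)$ be the least positive multiple of $\epsilon$ with $t(x)\ge\dist(x,\C)$.

Group the points into \emph{cells} according to their nearest centre, with ties broken arbitrarily, and the value of $t$. There are at most $K=2^k(\sqrt d/\epsilon+1)$ cells. Call $x,x'$ \emph{close} if they lie in the same cell and $\|x-x'\|^2<2(1+\epsilon)t(x)^2$. Every point is close to itself. Put $H=K(1+1/\epsilon)/\eta$.

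\paragraph{A coupling with bounded density}
Consider the symmetric nonnegative measures $\Gamma_0$ on close pairs that satisfy
\[
\Gamma_0(x,x')\le HP(x)P(x'),\qquad\sum_{x'}\Gamma_0(x,x')\le P(x).
\]
Choose one of maximal total mass, and let $U$ be the set of $x$ where the second inequality is strict. By maximality, the first inequality is an equality for all close $x,x'\in U$. So the points of $U$ that are close to a given $x\in U$ have probability at most $1/H$.

In each cell, take a maximal subset of $U$ in which no two points are close. It has at most $1+1/\epsilon$ members by Lemma~\ref{lem:rankin}, and every point of $U$ in the cell is close to one of them. Hence $P(U)\le K(1+1/\epsilon)/H=\eta$, and $\Gamma_0$ has mass at least $1-\eta$.

\paragraph{Sampling the decoder}
Let $M=2^{k_1}\ge H/\eta^2$. This holds for $k_1=k+\lceil C_0\log(2d)\rceil$ with $C_0$ large enough. For a uniformly random affine map $A$, the $M$ points $G(z)=S(A(z))$ are pairwise independent with law $P$. Define
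\[
\Gamma(x,z)=\frac{\Gamma_0(x,G(z))}{M\,P(G(z))}.
\]
Its $z$-marginal is at most $1/M$. Write its $x$-marginal as $P(x)\xi(x)$. Then $\xi(x)$ is an average of $M$ pairwise independent variables in $[0,H]$, each with mean $\sum_{x'}\Gamma_0(x,x')/P(x)\le1$. Consequently
\[
\E(\xi(x)-1)_+\le\sqrt{\mathrm{Var}\,\xi(x)}\le\sqrt{H/M}\le\eta.
\]

Divide row $x$ of $\Gamma$ by $\max(1,\xi(x))$. The marginals are now dominated by $P$ and by the prior, and the expected total mass is at least $1-2\eta$. Fix an $A$ that achieves this mass, and complete $\Gamma$ arbitrarily to a coupling. By Minkowski's inequality,
\[
W_p(P_X,P_G)\le\sqrt{2(1+\epsilon)}\,\|t\|_p+\sqrt d\,(2\eta)^{1/p}\le\sqrt{2(1+\epsilon)}\,(\REC_k+\epsilon)+\epsilon.
\]
Replacing $\epsilon$ by $\epsilon/3$ proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:main}(ii) and Corollary \ref{cor:size}}

Both rest on the fact that a small decoder can be checked.

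\begin{lemma}\label{lem:verify}
Let $1\le\alpha_1<\alpha$. There is a constant $C_1$ such that $\Fit_{p,\alpha}$ belongs to $\AM$ on any family of instances in which every \textsc{yes} instance has a decoder of polynomial size, on at most $k'-C_1\log(2d)$ bits, with reconstruction error at most $\alpha_1r$.
\end{lemma}
\begin{proof}
Fix rationals $\alpha_2,\alpha_3$ with $\alpha_1<\alpha_2<\alpha_3<\alpha$. The prover sends a decoder circuit $G$ within the stated bounds, whose outputs are clipped to $[0,1]^d$. The verifier sends random inputs of $S$, which define independent points $X_1,\dots,X_l$. The prover returns codes $z_1,\dots,z_l$. The verifier accepts if the average of $\|X_i-G(z_i)\|^p$, computed to a small constant accuracy, is at most $(\alpha_2r)^p$.

On a \textsc{no} instance, Lemma~\ref{lem:round} shows that every admissible $G$ has reconstruction error at least $\alpha_3r$, provided $C_1$ is large. The variables $\min_z\|X_i-G(z)\|^p$ lie in $[0,d^{p/2}]$, and $r\ge1$. By Hoeffding's inequality, $l=O(d^p)$ points give both completeness and soundness. The protocol has three messages and public coins.
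\end{proof}

\paragraph{Membership in $\AM$}
If $\alpha>\sqrt2$, choose $\epsilon$ with $\alpha_1=\sqrt2+2\epsilon<\alpha$. On a \textsc{yes} instance, the decoder of Proposition~\ref{prop:small} has polynomial size and error at most $\alpha_1r$. Lemma~\ref{lem:verify} applies once $C\ge C_0+C_1+1$.

\paragraph{$\NP$-hardness}
Apply (F4) with $g>(32\alpha)^2$ to a code of length $n$ and dimension $b\ge1$. By appending zeros we may assume that $n$ is large. Stack $n$ independent uniform codewords as the rows of a matrix. Encode each column by (F3), so that distinct columns have Hamming distance between $D/4$ and $D$. This defines $P_X$, which is uniform on $2^{nb}$ points in dimension $d=nD$. Put
\[
r=2\bigl\lceil\sqrt{wD}\,\bigr\rceil,\qquad k=n(b-1)+\bigl\lceil\tfrac p2\log d\bigr\rceil,\qquad k'=nb-1.
\]
For large $n$ this is a valid instance.

Suppose there is a nonzero codeword $c$ of weight at most $w$. The matrices whose rows lie in $\{0,c\}$ form a subspace of size $2^n$. Its cosets split the data into $2^{n(b-1)}$ clusters of diameter at most $\sqrt{wD}$. Lemma~\ref{lem:round} gives $\OPT_k\le\sqrt{wD}+1\le r$.

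Suppose the minimum distance exceeds $gw$. Then distinct data points are more than $\sqrt{gwD}/2$ apart, so a ball of radius $\sqrt{gwD}/4$ contains at most one of them. A decoder on $k'$ bits covers at most half of the data at this radius. Hence $\REC_{k'}\ge\sqrt{gwD}/8>\alpha r$. This completes the proof of Theorem~\ref{thm:main}. \qed

\paragraph{Proof of Corollary \ref{cor:size}}
Choose $\alpha<\alpha_1<\alpha'<\sqrt2$. Take the hard instances of $\Fit_{p,\alpha'}$ constructed above, with their exponent $\beta$, and put $\beta'=\beta/2$. After padding the formula, they satisfy
\[
\alpha r+1\le\alpha_1r,\qquad k+(k+d)^{\beta'}\le k'-C_1\log(2d).
\]
If the decoders in the corollary exist, Lemma~\ref{lem:verify} places this $\PSPACE$-hard family in $\AM$. \qed

\end{document}
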